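# The Price of Missing Predictors in Sufficient Dimension Reduction With a Standard Normal Design

Claude

*Autonomous unpublished manuscript*

How many subjects are needed to estimate a central subspace when each reveals only a fraction $\rho$ of $p$ predictors? We study this question for independent standard normal predictors and any fixed regression of a sliced response whose slice probabilities are Lipschitz and bounded away from 0. Let $\kappa$ be the order of inverse moments needed to span the central subspace. If the predictors are observed independently with probability $\rho\ge 1/p$, the minimax squared error is of order $\min\{1,p/(n\rho^\kappa)\}$. The lower bound extends to every missing at random mechanism, with $\rho^\kappa$ replaced by the $\kappa$th moment of the observed fraction. For $\rho=p^{-\gamma}$, $0<\gamma<1$, we then give a max–min formula for a computational exponent $\nu(\gamma)$. With $n=p^\nu$ and $\nu>\nu(\gamma)$, a polynomial-time estimator that does not know the link is consistent, under a genericity condition on the subspace if $\gamma>1/2$. With $\nu<\nu(\gamma)$, all estimators of degree up to a small power of $p$ fail in mean squared error. For a single index with $\kappa\ge2$, this threshold is $p^{\kappa/2}\rho^{-\kappa/2-1}$.

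KEY WORDS: Central subspace; Inverse moments; Low-degree estimators; Minimax rate; Missing at random; Missing covariates.

## 1. INTRODUCTION

Sufficient dimension reduction (SDR; Li 1991; Cook 1998) replaces a vector $X$ of $p$ predictors by a few linear combinations $\Gamma^\top X$ that carry all its information about a response $Y$. The smallest such column space is the central subspace $S_{Y|X}$. Sliced inverse regression (SIR; Li 1991) estimates it from the first moments of $X$ given $Y$, and sliced average variance estimation (Cook and Weisberg 1991) also uses the second moments. Some regressions require higher moments.

Li and Lu (2008) extended SIR to predictors that are missing at random (MAR; Rubin 1976), with the aim of losing as little as possible relative to a full-data analysis. They proved $\sqrt n$-consistency for fixed $p$, as did Yang and Wang (2019) for an imputation estimator; see also Zhu, Wang, and Zhu (2012). Li and Lu noted that it matters whether missing values are concentrated in some subjects or scattered over all of them, and they left diverging $p$ open. Results for fixed $p$ do not say how much information is lost, whether the loss depends on the regression, or whether a better choice of what to measure could avoid it.

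For complete data, much is now known. Lin, Li, Huang, and Liu (2021) found minimax rates for regressions recovered by SIR. For normal predictors, order $p$ subjects suffice statistically. The sample size for polynomial-time estimation, with matching low-degree lower bounds, was determined by Damian, Pillaud-Vivien, Lee, and Bruna (2024) for one index and by Damian, Lee, and Bruna (2025) for several. Latourelle-Vigeant and Misiakiewicz (2026) gave max–min bounds for spherically symmetric predictors. All these computational results use rotational symmetry, which missing coordinates destroy.

For incomplete data, rates have been obtained for covariance matrices (Lounici 2014) and linear regression (Wang, Wang, Balakrishnan, and Singh 2019). Computational limits have been studied for clustering (Even 2026) and for moment estimation under nonignorable missingness (Verchand, Pensia, Haque, and Kuditipudi 2026). We know of no corresponding result for the central subspace of a general regression.

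We give two such results, for standard normal predictors and the links in condition (ii) below.

First, we determine the statistical price. If inverse moments up to order $\kappa$ are needed to span $S_{Y|X}$, then under any MAR mechanism a subject with a fraction $t$ of the predictors observed counts, in the minimax sense, for at most a constant times $t^\kappa$ complete subjects. This bound is attained when the missing values are scattered independently, and also when they are concentrated in whole records. With complete data, $\kappa$ has no effect on the minimax rate. With scattered missing values, it governs the rate of the best possible estimator.

Second, we determine the computational price when $\rho=p^{-\gamma}$. A max–min formula gives the exponent of the required sample size for every such link and every structural dimension. A polynomial-time estimator attains the exponent, for generic subspaces if $\gamma>1/2$, and no low-degree estimator improves on it. The formula can change form at $\rho=p^{-1/2}$, below which two subjects typically share no observed predictor. It also shows that a direction estimated with vanishing accuracy can still reduce the sample size needed for the others.

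Section 2 presents the estimators and the theorems. Section 3 evaluates the formula in examples, and Section 4 contains a discussion. All proofs are in the Appendix.

## 2. INVERSE MOMENTS WITH MISSING PREDICTORS

### 2.1 The Order of a Regression

Let the sliced response take values in $\{1,\dots,H\}$, with
$$P(Y=h\mid X)=g_h(\Gamma^\top X),\qquad \Gamma\in\mathbb R^{p\times d},\quad \Gamma^\top\Gamma=I_d .$$
We assume throughout:

(i) $X\sim N(0,I_p)$.

(ii) The numbers $d,H$ and the link $g=(g_1,\dots,g_H)$ do not depend on $p$. Each $g_h$ is Lipschitz and at least $g_0>0$. There is no direction of $\mathbb R^d$ along which all the $g_h$ are constant.

Then $S_{Y|X}=\mathrm{Span}(\Gamma)$. The loss of an estimator $\hat P$ is $\|\hat P-\Gamma\Gamma^\top\|_F^2$. Positive constants $c,C$ may depend on the link and other fixed parameters, but not on $n$, $p$, or $\Gamma$. The norm $\|\cdot\|$ is the operator norm for matrices and the Euclidean norm for tensors.

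Let $\mathbf H_k(x)$ be the $k$th derivative tensor of $\exp(t^\top x-|t|^2/2)$ at $t=0$. Thus $\mathbf H_1(x)=x$ and $\mathbf H_2(x)=xx^\top-I$. The entry at $(j_1,\dots,j_k)$ is a product of Hermite polynomials in $x_{j_1},\dots,x_{j_k}$ alone. For $k\ge1$, define the inverse moments
$$T_{k,h}=E\{\mathbf H_k(\Gamma^\top X)\mid Y=h\},\qquad \Phi_{k,h}=E\{\mathbf H_k(X)\mid Y=h\}=\Gamma^{\otimes k}T_{k,h}. \tag{1}$$
The last equality follows from the generating function. The tensors $T_{k,h}$ depend only on the link.

The *order* $\kappa$ of the regression is the smallest integer such that
$$T_{k,h}(e,\cdot,\dots,\cdot)=0\ \text{ for all }k\le\kappa\text{ and all }h\quad\Longrightarrow\quad e=0 .$$
It is finite, because vanishing for all $k$ makes every $g_h$ constant along $e$. SIR recovers all of $S_{Y|X}$ exactly when $\kappa=1$. For $d=1$, $\kappa$ is the generative exponent of Damian et al. (2024).

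Let $R\subseteq\{1,\dots,p\}$ index the observed predictors. The data are $n$ independent copies of $(Y,R,X_R)$. The mechanism is MAR if
$$P(R=A\mid X,Y)=\pi_A(X_A,Y)\quad\text{for every }A .$$
This includes nonmonotone mechanisms, and designs that choose the next predictor to measure from the values already seen.

Let $P_0$ be the law with the same mechanism and the same marginal laws of $X$ and $Y$, but with $X$ and $Y$ independent. The likelihood ratio of the model to $P_0$ lies between $g_0$ and $1/g_0$.

### 2.2 Moment Estimators

For the upper bounds, we assume one of the following.

(iii-a) $R$ is independent of $X$ given $Y$. The mechanism is unknown.

(iii-b) $X=(X_1,X_2)$, where $X_1$ is always observed and $R$ is independent of $X_2$ given $(Y,X_1)$. The probabilities $P(A\subseteq R\mid Y,X_1)$ are known.

The second is the mechanism of Li and Lu (2008), with known probabilities. Extending their entrywise weighting to all orders, we put
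$$(\hat\Phi_{k,h})_{j_1\dots j_k}=\sum_{i=1}^n w_{iA}\,\mathbf H_k(x_i)_{j_1\dots j_k},\qquad A=\{j_1,\dots,j_k\}. \tag{2}$$
Here $w_{iA}=0$ unless $y_i=h$ and $A\subseteq R_i$. Under (iii-a), the nonzero weights equal $1/n_{A,h}$, where $n_{A,h}$ counts these subjects. Under (iii-b), they equal $1/\{n_hP(A\subseteq R\mid h,x_{1i})\}$, where $n_h$ is the size of slice $h$.

A tensor has *width* at most $s$ if each of its nonzero entries has at most $s$ distinct indices.

**Lemma 1.** Assume (iii-a) or (iii-b), and $P(A\subseteq R\mid X,Y)\ge\omega$ for all $|A|\le s$. Condition on all the $(y_i,R_i)$ under (iii-a), and on all the $y_i$ under (iii-b). Outside an event of probability at most $Cp^se^{-cn\omega}$, the following holds for every $k$-tensor $V$ of unit norm and width at most $s$. The contributions $Z_i$ of the subjects to $\langle\hat\Phi_{k,h},V\rangle$ are independent, and
$$\sum_iEZ_i=\langle\Phi_{k,h},V\rangle,\qquad \sum_iEZ_i^2\le\frac{C}{n\omega},\qquad (E|Z_i|^q)^{1/q}\le\frac{C_q}{n\omega}\quad(q\ge2).$$

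### 2.3 The Minimax Rate

**Theorem 1.** Assume (i) and (ii), and let $p$ be sufficiently large.

(a) Take any MAR mechanism and any set $B$ of at least $p/2$ predictors, and put $\omega_B=E_0\{(|R\cap B|/p)^\kappa\}$. Even if the link and the mechanism are known,
$$\inf_{\hat P}\sup_\Gamma E\|\hat P-\Gamma\Gamma^\top\|_F^2\ge c\min\Big\{1,\frac{p}{n\omega_B}\Big\}.$$

(b) Assume (iii-a) or (iii-b), and $P(A\subseteq R\mid X,Y)\ge\omega$ for all $|A|\le\kappa$. An estimator that uses $d,\kappa,\omega$, but not the link, satisfies
$$\sup_\Gamma E\|\hat P-\Gamma\Gamma^\top\|_F^2\le C\min\Big\{1,\frac{p}{n\omega}\Big\}.$$

The constants depend only on the link.

Taking $B$ to index $X_2$ gives a sharp comparison of scattered and concentrated missingness.

**Corollary 1.** Assume (iii-b), with at least $p/2$ predictors in $X_2$. Fix $c_1>0$ and let $1/p\le\rho\le1$.

(a) If, given $(Y,X_1)$, the entries of $X_2$ are observed independently with probabilities in $[c_1\rho,\rho]$, the minimax risk is of order $\min\{1,p/(n\rho^\kappa)\}$.

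(b) If $X_2$ is observed entirely with a probability in $[c_1\rho,\rho]$, and otherwise not at all, the minimax risk is of order $\min\{1,p/(n\rho)\}$.

Probabilities that depend on $Y$ alone need not be known.

**Remark 1.** Suppose that at most $m\ge\kappa$ predictors can be measured per subject. By Theorem 1, choosing $m$ of them uniformly at random is rate-optimal among all MAR mechanisms applied independently to the subjects. Looking at the response or at the subject's earlier measurements gains at most a constant factor.

### 2.4 The Computational Exponent

The estimator in Theorem 1(b) searches over subspaces. We now ask what can be done in polynomial time. Let
$$\rho=p^{-\gamma},\qquad 0<\gamma<1,\qquad m=\rho p,\qquad \bar\theta=\min(1/2,\,1-\gamma).$$
Write $\mathrm{tr}^r$ for the contraction of $r$ pairs of arguments of a symmetric tensor.

Given an orthonormal basis $\mathbf e=(e_1,\dots,e_d)$ of $\mathbb R^d$, a *signal* is a tuple $(k,r,h;i_0,\dots,i_l)$, with $r,l\ge0$ and $k=2r+l+1$, such that
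$$(\mathrm{tr}^rT_{k,h})(e_{i_0},e_{i_1},\dots,e_{i_l})\ne0. \tag{3}$$
For $\theta\in[0,\bar\theta]^d$, its *cost* is
$$1+k\gamma+r(1-\gamma)+\theta_{i_1}+\dots+\theta_{i_l}-\theta_{i_0}. \tag{4}$$
Define
$$\nu(\gamma)=\sup_{\mathbf e}\ \sup_{\theta\in[0,\bar\theta]^d\setminus\{0\}}\ \min\{\text{cost of a signal with }\theta_{i_0}>0\}. \tag{5}$$

To read (5), suppose that $\Gamma e_i$ is currently known with squared correlation $p^{-\theta_i}$. The cost is the exponent of the sample size at which a signal improves on this for direction $i_0$. Thus $\nu(\gamma)$ is the exponent needed to leave the least favorable state of partial knowledge.

Let $\Gamma_j\in\mathbb R^d$ be row $j$ of $\Gamma$. Call $\Gamma$ *$K$-regular* if, for $1\le a\le K$ and every symmetric $a$-tensor $S$ on $\mathbb R^d$,
$$\sum_{j=1}^p\langle S,\Gamma_j^{\otimes a}\rangle^2\ge\tfrac12\,p^{1-a}\langle S,S\rangle. \tag{6}$$
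For $d=1$, every $\Gamma$ is regular by Jensen's inequality. A uniformly random $\Gamma$ is $K$-regular with probability tending to 1. This follows from the law of large numbers and the bound $E\langle S,Z^{\otimes a}\rangle^2\ge\langle S,S\rangle$ for $Z\sim N(0,I_d)$.

### 2.5 An Iterated Inverse Moment Estimator

Let $n=\lceil p^\nu\rceil$ and $K=\lfloor(\nu-1/2)/\gamma\rfloor$, and fix a number $J$ of rounds. The estimator enlarges a working subspace $\mathcal A\subseteq\mathbb R^p$.

1. Split the sample into $2J+1$ equal folds, and set $\mathcal A=\{0\}$.

2. In each round, take two fresh folds and an orthonormal basis of the current $\mathcal A$. For every $h$ and every $k=2r+b+a+1\le K$ with $r,b,a\ge0$, contract $b$ arguments of $\mathrm{tr}^r\hat\Phi_{k,h}$ with basis vectors in all possible ways. Arrange the results in a matrix whose $p$ rows correspond to one free argument. Its columns correspond to the choices of basis vectors and of the other $a$ indices. If $\gamma>1/2$, keep only the columns in which these $a$ indices coincide. The two folds give matrices $\hat W$ and $\hat W'$.

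3. End the round by enlarging $\mathcal A$. For each matrix with $a=0$, adjoin the columns of $\hat W$. For each matrix with $a\ge1$, adjoin eigenvectors for the $d$ largest eigenvalues of $\hat W\hat W'^\top+\hat W'\hat W^\top$.

4. After $J$ rounds, use the last fold to compute all $\hat\Phi_{k,h}$, $k\le K$, with every argument restricted to $\mathcal A$. Flatten them along the first argument and join them in one matrix. Let $\hat P$ project onto its $d$ leading left singular vectors.

The dimension of $\mathcal A$ stays bounded, so the running time is polynomial in $p$. Partial traces and unfolding are established tools (Montanari and Richard 2014; Damian et al. 2024, 2025). What matters here is to retain very weak estimates in $\mathcal A$ and, under heavy missingness, to use entries with repeated indices, which are observed more often.

**Theorem 2.** Assume (i), (ii), and (iii-a) or (iii-b). Let $\nu>\nu(\gamma)$, and suppose $P(A\subseteq R\mid X,Y)\ge c_1\rho^{|A|}$ for $|A|\le K$, where $c_1>0$ is fixed. For every sufficiently large fixed $J$,
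$$\sup_\Gamma E\|\hat P-\Gamma\Gamma^\top\|_F^2\to0\qquad(p\to\infty).$$
The supremum is over all $\Gamma$ if $\gamma\le1/2$ or $d=1$, and over all $K$-regular $\Gamma$ otherwise.

### 2.6 A Matching Low-Degree Bound

An estimator has *degree* at most $D$ if each of its entries is a sum of square-integrable functions, each depending on the data of at most $D$ subjects. This class contains all polynomials of degree $D$ in the observed values, missingness indicators, and slice indicators. Failure of such estimators is a standard form of evidence for computational hardness (Schramm and Wein 2022).

**Theorem 3.** Assume (i) and (ii). Let at least $p/2$ predictors be observed independently with probability $\rho=p^{-\gamma}$, independently of $(X,Y)$, and let the others be always observed. Fix $\nu<\nu(\gamma)$ and any integer $K$. There are $\delta>0$ and a prior on $K$-regular matrices $\Gamma$ such that, for $n\le p^\nu$, every estimator of degree at most $p^\delta$ satisfies
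$$E\|\hat P-\Gamma\Gamma^\top\|_F^2\ge1-o(1).$$
The estimator may depend on the link and the prior.

**Remark 2.** Omitting one whole direction incurs loss 1. For $d=1$, no such estimator is asymptotically better than $\hat P=0$.

## 3. EXAMPLES

By Corollary 1, the statistical exponent under scattered missingness is $1+\kappa\gamma$. We compare it with $\nu(\gamma)$.

Let $\psi=\frac12\tanh$. Let $\psi_7$ be an odd Lipschitz function, bounded by $1/2$, whose first nonzero Hermite coefficient has order 7.

**Proposition 1.**

(a) If $\kappa\le2$, then $\nu(\gamma)=1+\kappa\gamma$. If $\kappa>2$, then
$$1+\kappa\gamma\le\nu(\gamma)\le1+\kappa\gamma+(\kappa-2)\bar\theta .$$

(b) If $d=1$ and $\kappa\ge2$, then $\nu(\gamma)=\kappa/2+(\kappa/2+1)\gamma$.

(c) For the two-slice link $\{1\pm\psi(u_1)\cdots\psi(u_d)\}/2$ with $d\ge2$, we have $\kappa=d$ and
$$\nu(\gamma)=\min\{d/2+d\gamma,\ d-1+2\gamma\}.$$

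(d) For the four-slice link with probabilities $\{1\pm\psi_7(u_1)\}/4$ and $\{1\pm\psi(u_1)\cdots\psi(u_6)\}/4$,
$$\nu(\gamma)=13/4+5\gamma\qquad\text{for }1/4\le\gamma\le1/2 .$$

By (a), the two exponents agree whenever the first two inverse moments span the central subspace.

In (b), the ratio of the computational to the statistical threshold is $m^{\kappa/2-1}$. The gap is therefore set by the number of predictors observed per subject.

With complete data, links (b) and (c) of the same order have the same threshold, $p^{\kappa/2}$ (Damian et al. 2025). For $\kappa\ge3$, missingness separates them. The threshold in (c) is then $p^{d/2}\rho^{-d}$ for $\rho\ge p^{-1/2}$, and $p^{d-1}\rho^{-2}$ below that level.

In (d), the two components taken separately have exponents $7/2+9\gamma/2$ and $3+6\gamma$. For $1/4<\gamma<1/2$, the combined exponent is smaller than both. All six directions can thus be found at a sample size below the threshold of either component.

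## 4. DISCUSSION

For standard normal predictors, the price of missingness depends on the regression through its inverse moments. Concentrated missingness multiplies the required sample size by $1/\rho$, whereas scattered missingness multiplies it by $1/\rho^\kappa$. The two prices agree for all $\rho$ exactly when SIR recovers the central subspace. No weighting or imputation method can remove the difference in the minimax sense.

The results have limits. Condition (i) is a real restriction, because incomplete records cannot be whitened. The statistical lower bound covers every MAR mechanism, but the upper bounds need (iii-a) or (iii-b). Theorems 2 and 3 identify an exponent and leave factors $p^{o(1)}$ undetermined. Theorem 3 concerns low-degree estimators and is not a proof that all polynomial-time algorithms fail. For $d>1$ and $\gamma>1/2$, we have not determined the worst case over nonregular subspaces. Finally, the estimator of Section 2.5 was designed for its sample exponent, and a practical version would need to prune the working subspace.

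## APPENDIX: PROOFS

We use two standard facts (Janson 1997). For symmetric $V$ and standard normal $Z$, $E\langle\mathbf H_k(Z),V\rangle^2=k!\langle V,V\rangle$, and different orders are orthogonal. Also, a polynomial of degree $k$ in $Z$ has $L^q$ norm at most $(q-1)^{k/2}$ times its $L^2$ norm for $q\ge2$ (hypercontractivity). Write $\bar g_h=P(Y=h)$.

### A.1 Proof of Lemma 1

Symmetrizing $V$ increases neither its norm nor its width. Independence and unbiasedness follow from (2) once the relevant counts are positive. Because the likelihood ratio is bounded, it suffices to bound moments under $P_0$.

Under (iii-a), Chernoff's bound gives $n_{A,h}\ge cn\omega$ for all $|A|\le s$, outside the stated event. Write $A(\mathbf j)$ for the set of indices in $\mathbf j$. Then
$$EZ_i^2\le C\sum_{\mathbf j}V_{\mathbf j}^2w_{i,A(\mathbf j)}^2 .$$
Since $\sum_iw_{iA}^2=1/n_{A,h}$, the variance bound follows. The bound $w_{iA}\le C/(n\omega)$ and hypercontractivity give the higher moments.

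Under (iii-b), we have $n_h\ge cn$ outside the stated event. Expand $\langle\mathbf H_k(X),V\rangle=\sum_\beta f_\beta(X_1)h_\beta(X_2)$ in orthonormal Hermite polynomials $h_\beta$, so that $\sum_\beta E_0f_\beta^2\le k!$. In $Z_i$, term $\beta$ receives a weight $w_\beta$ with
$$w_\beta\le C/(n\omega),\qquad E_0(w_\beta^2\mid X_1,Y)\le C/(n^2\omega).$$
Given $(Y,X_1,R)$, the vector $X_2$ is standard normal under $P_0$. Orthogonality gives the variance bound. Hypercontractivity in $X_2$, followed by Minkowski's inequality and hypercontractivity in $X_1$, gives the last bound. ∎

### A.2 Proof of Theorem 1(a)

The following lemma transfers a classical argument for Brownian stopping times to arbitrary MAR mechanisms.

**Lemma A.1.** Under any MAR mechanism and for any $v\in\mathbb R^p$,
$$E_0(v_R^\top X_R)^{2\kappa}\le C_\kappa E_0|v_R|^{2\kappa}.$$

*Proof.* Put $W=v_R^\top X_R$ and $\sigma=|v_R|$. A Gaussian change of variables gives, for every real $s$,
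$$E_0e^{sW-s^2\sigma^2/2}=\sum_AE_0\,\pi_A(X_A+sv_A,Y)=1 .$$
The coefficient of $s^{2\kappa}$ therefore vanishes. By Hölder's inequality,
$$E_0W^{2\kappa}\le C\sum_{j=1}^\kappa(E_0W^{2\kappa})^{1-j/\kappa}(E_0\sigma^{2\kappa})^{j/\kappa},$$
which implies the claim. ∎

Choose coordinates in $\mathbb R^d$ so that $T_{k,h}(e_d,\cdot,\dots,\cdot)=0$ for all $k<\kappa$ and all $h$. Take $d+1$ disjoint blocks in $B$, each of size $p'=\lfloor|B|/(d+1)\rfloor$. For $i\le d$, let $b_i$ have entries $1/\sqrt{p'}$ on block $i$ and 0 elsewhere. Let $v$ have entries $\pm1/\sqrt{p'}$ on the last block and 0 elsewhere. For $0<\epsilon\le1/2$, set
$$\Gamma^*=(b_1,\dots,b_d),\qquad \Gamma^v=(b_1,\dots,b_{d-1},\sqrt{1-\epsilon^2}\,b_d+\epsilon v).$$

For these matrices, $\Gamma_R^\top\Gamma_R$ is diagonal, with diagonal $z$, say. By MAR, the likelihood ratio of one observed record to $P_0$ is $L_Y(\Gamma_R^\top X_R,z)$, where
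$$L_h(u,z)=E\,g_h\{u+(I-\mathrm{diag}\,z)^{1/2}Z\}/\bar g_h .$$
On $\max z_i\le1/2$, all derivatives of $L_h$ are bounded. Moreover,
$$\partial_{z_i}L_h=-\tfrac12\partial_{u_i}^2L_h,\qquad \nabla_u^kL_h(0,0)=T_{k,h}. \tag{A.1}$$

Put $t=|R\cap B|/p$ and
$$S=\sqrt t+|v_R^\top X_R|+\sum_i|b_{iR}^\top X_R| .$$
Passing from $\Gamma^*$ to $\Gamma^v$ changes only $u_d$, by at most $\epsilon S$, and $z_d$, by at most $C\epsilon^2t$. Along the connecting segment, $|u|\le S$ and $|z|\le Ct\le CS^2$. Let $\Delta$ be the change in the likelihood ratio.

Suppose first that $t\le t_0$, where the constant $t_0$ is small enough to ensure $\max z_i\le1/2$. On the segment,
$$|\partial_{u_d}L_h|\le CS^{\kappa-1},\qquad |\partial_{z_d}L_h|\le CS^{\max(\kappa-2,0)} .$$
For $S\ge1$, these bounds follow from boundedness. For $S<1$, use Taylor's formula: by (A.1), $\partial_u^\beta\partial_z^\lambda\partial_{u_d}L_h(0,0)=0$ whenever $|\beta|+2|\lambda|<\kappa-1$. Since $t\le\min(S,S^2)$, we obtain $|\Delta|\le C\epsilon S^\kappa$.

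If $t>t_0$, write the likelihood ratio as $E_0\{g_Y(\Gamma^\top X)\mid Y,R,X_R\}/\bar g_Y$. The missing coordinates are conditionally standard normal. The Lipschitz condition then gives $|\Delta|\le C\epsilon(S+1)\le C\epsilon S^\kappa$.

By Lemma A.1, $E_0S^{2\kappa}\le C\omega_B$. As $L_h\ge g_0$, the Kullback–Leibler divergence of the sample under $\Gamma^v$ from that under $\Gamma^*$ is at most
$$nE_0\Delta^2/g_0\le Cn\epsilon^2\omega_B .$$
The Varshamov–Gilbert bound gives $e^{cp}$ choices of $v$ with pairwise inner products at most $1/2$. Their projection matrices are at squared distance at least $\epsilon^2$. Fano's inequality (Tsybakov 2009, chap. 2), with $\epsilon^2=c\min\{1,p/(n\omega_B)\}$, completes the proof. ∎

### A.3 Proof of Theorem 1(b)

Put $N=n\omega$. We may assume $N\ge p$, since the loss of a rank $d$ projection is bounded. The exceptional event of Lemma 1 then has probability at most $C/N$.

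Take a $1/(2\kappa)$-net of the unit sphere with at most $(4\kappa+1)^p$ points. For $v$ in the net and $k\le\kappa$, apply Lemma 1 with $V=v^{\otimes k}$. In the spirit of Catoni (2012), truncate each $Z_i$ at $\pm(Np)^{-1/2}$, and call the sum $S_{k,h}(v)$. Its bias is at most $(Np)^{1/2}\sum_iEZ_i^2\le C\sqrt{p/N}$. By Bernstein's inequality, its error exceeds $Cy\sqrt{p/N}$ with probability at most $2e^{-yp}$, for $y\ge1$. Hence the maximal error $\epsilon$ over $v,k,h$ satisfies $E\epsilon^2\le Cp/N$.

Choose a $d$-dimensional subspace $\hat S$ and symmetric tensors $\tilde\Phi_{k,h}\in\hat S^{\otimes k}$ to minimize
$$\max_{v,k,h}|\langle\tilde\Phi_{k,h},v^{\otimes k}\rangle-S_{k,h}(v)| ,$$
and let $\hat P$ project onto $\hat S$. Then $\tilde\Phi_{k,h}-\Phi_{k,h}$ is at most $2\epsilon$ in absolute value at each $v^{\otimes k}$ from the net. The norm of a symmetric multilinear form on Euclidean space is attained on the diagonal, so this form has norm at most $4\epsilon$.

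For a unit vector $u\perp\hat S$, every entry of $T_{k,h}(\Gamma^\top u,\cdot,\dots,\cdot)$ is therefore at most $4\epsilon$ in absolute value. The definition of $\kappa$ gives $|\Gamma^\top u|\le C\epsilon$. Thus the loss, $2\|(I-\hat P)\Gamma\|_F^2$, is at most $C\epsilon^2$. ∎

### A.4 Proof of Theorem 2

All probability statements below hold with probability tending to 1, uniformly in $\Gamma$.

*Step 1: A usable signal.* By Proposition 1(a), $\nu>1+\kappa\gamma$, so $\kappa\le K$. Fix $\eta_0\in(0,\bar\theta)$ with $\kappa\eta_0<\nu-1-\kappa\gamma$.

Every pair $(\mathbf e,\theta)$ with $\max\theta_i\ge\eta_0$ has a signal with $\theta_{i_0}>0$ and cost below $\nu$. This signal has $k\le K$, because its cost is at least $1/2+k\gamma$. These pairs form a compact set, and (3) and (4) are continuous in $(\mathbf e,\theta)$. So there is $\eta>0$ such that every such pair has a signal with
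$$\theta_{i_0}\ge\eta,\qquad |(\mathrm{tr}^rT_{k,h})(e_{i_0},\dots,e_{i_l})|\ge\eta,\qquad \text{cost}\le\nu-\eta. \tag{A.2}$$

*Step 2: The noise in one round.* Condition on the earlier folds. Since $n\rho^K\ge\sqrt p$, Lemma 1 applies to the fresh folds for all widths up to $K$. Let $\mathcal A$ and $\mathcal A'$ be the working subspaces before and after the round.

Fix $(h,r,b,a)$. Put $a'=a$ if $\gamma\le1/2$, and $a'=\min(a,1)$ otherwise. The matrix $\hat W$ has at most $Cp^{a'}$ columns. Write $\hat W=W+\Xi$ and $\hat W'=W+\Xi'$, where $W$ is their common mean. By (1), the columns of $W$ lie in $\mathrm{Span}(\Gamma)$.

A linear functional of $\hat W$ of unit norm equals $\langle\hat\Phi_{k,h},V\rangle$ for a tensor $V$ of squared norm $p^r$ and width at most
$$s=r+b+a'+1=k-r-(a-a').$$
Its variance is therefore at most $C\sigma^2$, where $\sigma^2=p^r/(n\rho^s)$.

Suppose now that $a\ge1$ and $n\rho^s\ge p$. Each subject's contribution to such a functional then has $L^q$ norm at most $C_q\sigma/\sqrt p$.

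Theorem I of Tropp (2016) implies that a sum $Z$ of independent centered $d_1\times d_2$ matrices $S_i$ satisfies
$$(E\|Z\|^2)^{1/2}\le C\log(d_1+d_2)\Big\{\max(\|EZZ^\top\|,\|EZ^\top Z\|)^{1/2}+(E\max_i\|S_i\|^2)^{1/2}\Big\}.$$
Apply this to $Z=\Xi O$, where $O$ is fixed and has $N'$ orthonormal columns. The first term in braces is at most $C\sigma\max(p,N')^{1/2}$. Using Frobenius norms, the second is at most $C_qn^{1/q}\sigma\sqrt{N'}$ for every $q\ge2$. Hence
$$\|\Xi O\|\le p^{o(1)}\sigma\max(p,N')^{1/2},$$
and the same holds for $\Xi'$.

Use this with $O$ equal to the identity, and with $O$ spanning the row space of $W$, where $N'\le d$. Use it also, conditionally on $\Xi'$, with $O$ spanning the row space of $\Xi'$, where $N'\le p$. Put $\epsilon^2=p^{\eta/2+(a'+1)/2}\sigma^2$. We obtain $\|\Xi\Xi'^\top\|\le\epsilon^2$ and, for all unit $u$,
$$\big|u^\top\hat W\hat W'^\top u-|W^\top u|^2\big|\le2\epsilon|W^\top u|+\epsilon^2 .$$
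Since $W$ has rank at most $d$, the $(d+1)$th eigenvalue of the symmetric part of $\hat W\hat W'^\top$ is at most $\epsilon^2$. A unit vector $u$ orthogonal to the $d$ leading eigenvectors thus satisfies $|W^\top u|\le3\epsilon$. That is,
$$\|(I-P_{\mathcal A'})W\|\le3\epsilon. \tag{A.3}$$

*Step 3: Progress.* Put $Q=\Gamma^\top P_{\mathcal A}\Gamma$ and $Q'=\Gamma^\top P_{\mathcal A'}\Gamma$, so that $Q'\succeq Q$. Let $(e_i,\lambda_i)$ be the eigenpairs of $Q$, and define $\theta_i$ by $p^{-\theta_i}=\max(\lambda_i,p^{-\bar\theta})$. For $\lambda_i>0$, the vector $v_i=P_{\mathcal A}\Gamma e_i/\sqrt{\lambda_i}$ is a unit vector in $\mathcal A$, and $\Gamma^\top v_i=\sqrt{\lambda_i}\,e_i$.

Suppose $\max\theta_i\ge\eta_0$, and take a signal satisfying (A.2). Order $i_1,\dots,i_l$ so that the first $b$ have $\theta_i<\bar\theta$ and the other $a=l-b$ have $\theta_i=\bar\theta$. Put
$$\Lambda=\lambda_{i_1}\cdots\lambda_{i_b},\qquad f=(\mathrm{tr}^rT_{k,h})(\cdot,e_{i_1},\dots,e_{i_l}).$$
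Then $|f|\le C$ and $|e_{i_0}^\top f|\ge\eta$. The cost inequality gives
$$\Lambda/\sigma^2\ge p^{1+\eta+a\bar\theta-\theta_{i_0}+\gamma(a-a')}. \tag{A.4}$$

If $a=0$, contraction with $v_{i_1},\dots,v_{i_b}$ gives a vector $\Lambda^{1/2}\Gamma f+\xi$ in the column space of $\hat W$. The noise $\xi$ has variance at most $C\sigma^2$ in every direction. By (A.4) and Markov's inequality,
$$|e_{i_0}^\top\Gamma^\top\xi|\le\eta\Lambda^{1/2}/2,\qquad |\xi|^2\le p^{1+\eta/4}\sigma^2 .$$
Therefore
$$e_{i_0}^\top Q'e_{i_0}\ge\frac{c\Lambda}{\Lambda+p^{1+\eta/4}\sigma^2}\ge c\,p^{3\eta/4-\theta_{i_0}} .$$

If $a\ge1$, then (A.4) gives $n\rho^s\ge\sigma^{-2}\ge p$, so (A.3) applies. We claim that some $z$ with $|z|\le1$ satisfies
$$Wz=\beta\,\Gamma f,\qquad \beta^2=\tfrac12\Lambda p^{a'-a}.$$
Contract $b$ arguments with $v_{i_1},\dots,v_{i_b}$. For $\gamma\le1/2$, contract the remaining $a$ with the corresponding vectors $\Gamma e_i$, and rescale. For $\gamma>1/2$, use (6) instead. By duality, it says that the image of the unit ball under $y\mapsto\sum_jy_j\Gamma_j^{\otimes a}$ contains every symmetric tensor of squared norm at most $p^{1-a}/2$. Apply this to $(p^{1-a}/2)^{1/2}$ times the symmetrization of $e_{i_{b+1}}\otimes\dots\otimes e_{i_l}$. This proves the claim.

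In both ranges of $\gamma$, (A.4) gives $\beta^2\ge\frac12p^{\eta+(a'+1)/2}\sigma^2$, so $\epsilon/\beta\to0$. By (A.3), $\Gamma f$ is within $o(1)$ of $\mathcal A'$. Hence $e_{i_0}^\top Q'e_{i_0}\ge c$.

In every case, $e_{i_0}^\top Q'e_{i_0}\ge p^{\eta/2-\theta_{i_0}}$ for large $p$. Since $Q'\succeq Q$, it follows that
$$\det(Q'+p^{-\bar\theta}I)\ge\tfrac12\,p^{\eta/2}\det(Q+p^{-\bar\theta}I).$$
These determinants lie in $[p^{-d/2},2^d]$. So within $\lceil d/\eta\rceil+2$ rounds we reach $Q\succeq p^{-\eta_0}I$.

*Step 4: Conclusion.* In the next round, take $r=a=0$, all $k\le\kappa$, all $h$, and all tuples of eigenvectors of $Q$. The corresponding vectors $\Gamma f+\xi/\Lambda^{1/2}$ belong to $\mathcal A'$, and
$$E|\xi|^2/\Lambda\le Cp^{1+\kappa\eta_0}/(n\rho^\kappa)\to0 .$$
By the definition of $\kappa$, these vectors $f$ satisfy $\sum ff^\top\succeq cI$. Thus $Q'\to I$, and later rounds preserve this.

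The final matrix has bounded size, and its entries have errors $O_p(p^{-1/4})$ by Lemma 1. Because $Q\to I$, its mean has column space $P_{\mathcal A}\mathrm{Span}(\Gamma)$ and $d$th singular value bounded away from 0. The loss therefore tends to 0 in probability. It is bounded, so it also tends to 0 in mean. ∎

### A.5 Proof of Theorem 3

Choose $(\mathbf e,\theta)$ in (5) and $\zeta_0>0$ such that all signals with $\theta_{i_0}>0$ cost at least $\nu+\zeta_0$. Use $\mathbf e$ as the coordinate basis. Put $U=\{i:\theta_i>0\}$ and $q_i=p^{-\theta_i}$. Then
$$q_i\ge p^{-\bar\theta}=\max(p^{-1/2},m^{-1}), \tag{A.5}$$
and every signal with $i_0\in U$ satisfies
$$n\rho^km^{-r}q_{i_1}\cdots q_{i_l}\le p^{1-\zeta_0}q_{i_0}. \tag{A.6}$$
Enlarge $K$ so that $K\ge1$ and $K\gamma\ge4\nu$. Let $D=\lfloor p^\delta\rfloor$, with $\delta>0$ small.

*Step 1: The prior.* There are an integer $M$ and a function $\varphi:\mathbb Z_M\to\mathbb R$ whose moments under the uniform law agree with those of $N(0,1)$ up to order $2K$. This is a case of the theorem of Seymour and Zaslavsky (1984): for a probability measure of full support on a path-connected space, finitely many continuous integrable functions have an exact equal-weight quadrature.

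Divide the predictors subject to missingness into as many groups of size $M^d$ as possible, covering $p'$ predictors in all. Index the members of group $v$ by $z\in\mathbb Z_M^d$. Set
$$\Gamma_{(v,z),i}=\varphi(z_i+\tau_{vi})/\sqrt{p'},$$
and set all other rows to 0. The $\tau_{vi}$ are independent and uniform on $\mathbb Z_M$ for $i\in U$, and are 0 for $i\notin U$. By moment matching, every such $\Gamma$ has exactly orthonormal columns and is $K$-regular. Its rows have norm at most $C/\sqrt p$.

A *labeling* $\ell$ assigns a label $\ell_v\in\mathbb Z_M^U$ to each group. Group $v$ is *active* if $\ell_v\ne0$, and $|\ell|$ counts the active groups. The associated character is
$$\chi_\ell=\exp\Big(2\pi\sqrt{-1}\sum_v\ell_v\cdot\tau_v/M\Big).$$

An entry of $\Gamma\Gamma^\top$ joining two different groups has variance $|U|/p'^2$. After centering, it is a combination of boundedly many characters with two active groups, with coefficients $O(1/p)$. There are $(1-o(1))p'^2$ such entries. It therefore suffices to show that
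$$|E\chi_{\ell_0}f|^2\le o(1)\,Ef^2 \tag{A.7}$$
uniformly over $|\ell_0|=2$ and statistics $f$ of degree at most $D$.

*Step 2: A cumulant bound.* This step adapts the method of Schramm and Wein (2022) to independent records. Let $P_\tau$ be the law of one record, and write $dP_\tau/dP_0=1+F_\tau\ge g_0$. Let $\mathcal K_t(o_1,\dots,o_t)$ be the joint cumulant, over $\tau$, of $\chi_{\ell_0},F_\tau(o_1),\dots,F_\tau(o_t)$. With norms in $L^2(P_0^t)$, we claim that
$$|E\chi_{\ell_0}f|^2\le Ef^2\sum_{t=1}^D\frac{(n/g_0)^t}{t!}\|\mathcal K_t\|^2. \tag{A.8}$$

We may symmetrize $f$ over the subjects. On functions $F$ of $P_0$-mean 0,
$$\Psi(F)=\int f\prod_{i=1}^n\{1+F(o_i)\}\,dP_0^n$$
is a polynomial of degree at most $\min(D,n)$. Let $f_{t,\tau}=E_\tau(f\mid o_1,\dots,o_t)$. Let $\Pi_0$ and $\Pi_\tau$ subtract the mean under $P_0$ and $P_\tau$, respectively. The $t$th derivative of $\Psi$ is
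$$\nabla^t\Psi(F_\tau)=\frac{n!}{(n-t)!}\,\Pi_0^{\otimes t}f_{t,\tau}.$$
We have $\Pi_0\Pi_\tau=\Pi_0$, and $\Pi_0$ is a contraction in $L^2(P_0)$. The Hoeffding decomposition therefore gives
$$E_\tau f^2=\sum_t\binom nt\|\Pi_\tau^{\otimes t}f_{t,\tau}\|_{L^2(P_\tau^t)}^2\ge\sum_t\frac{(g_0/n)^t}{t!}\|\nabla^t\Psi(F_\tau)\|^2 .$$
On the other hand,
$$E\chi_{\ell_0}f=E\chi_{\ell_0}\Psi(F_\tau)=\sum_{t\ge1}\frac1{t!}\langle\mathcal K_t,E\nabla^t\Psi(F_\tau)\rangle .$$
For $\Psi(F)=e^{\langle a,F\rangle}$ with $a$ small, this identity is the cumulant generating formula. It follows for polynomials by comparing coefficients on the finite-dimensional span of the $F_\tau$. The Cauchy–Schwarz and Jensen inequalities now give (A.8).

*Step 3: Expansion.* Let $h_\alpha$ be the orthonormal Hermite polynomials. Then
$$F_\tau=\sum_h\sum_{\alpha\ne0}F_{h\alpha}(\tau)\,1\{Y=h,\ \mathrm{supp}\,\alpha\subseteq R\}\,h_\alpha(X),$$
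where
$$F_{h\alpha}=T_{k,h}(\Gamma_{j_1},\dots,\Gamma_{j_k})/\sqrt{\alpha!}$$
and $j_1,\dots,j_k$ lists $\alpha$ with multiplicity. The functions multiplying these coefficients are orthogonal under $P_0$, with squared norms $\bar g_h\rho^{|\mathrm{supp}\,\alpha|}$. Also $\sum_k\langle T_{k,h},T_{k,h}\rangle/k!\le C$, because $g_h$ is bounded.

Truncate the expansion at degree $K'=C_2D$, where $C_2$ is a large integer constant. For small $\delta$ we have $K'\le m$. The $K'$th moment of a binomial variable of mean at most $m$ is at most $(m+K')^{K'}$. So the squared norm of the discarded part is at most
$$CE\|\Gamma_R\|^{2K'}\le C(C\rho)^{K'} .$$
A cumulant of $t+1$ variables is a combination of products of moments, with total absolute coefficient at most $(t+1)^{t+1}$. By multilinearity, truncation changes the square root of the sum in (A.8) by at most $p^{CD}(C\rho)^{K'/2}$, with $C$ independent of $C_2$. This is $o(1)$ for $C_2$ large.

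Write $F_{h\alpha}=\sum_\ell\hat F_{h\alpha}(\ell)\chi_\ell$, a sum of at most $M^{d|\alpha|}$ terms. After truncation, orthogonality and the Cauchy–Schwarz inequality give
$$\|\mathcal K_t\|^2\le\sum_{\ell_1,\dots,\ell_t}|\mathrm{cum}(\chi_{\ell_0},\dots,\chi_{\ell_t})|^2\prod_{s=1}^tw(\ell_s), \tag{A.9}$$
where
$$w(\ell)=\sum_h\sum_{1\le|\alpha|\le K'}M^{d|\alpha|}\rho^{|\mathrm{supp}\,\alpha|}|\hat F_{h\alpha}(\ell)|^2 .$$

*Step 4: The weights.* For a nonzero label $\lambda$, put
$$q(\lambda)=\max\Big(p^{-\bar\theta},\ \prod_{i:\lambda_i\ne0}q_i\Big).$$
Let $\zeta=\min\{\zeta_0/(2K),\gamma/4\}$. We show that, for small $\delta$, large $p$, every $\ell\ne0$, and every active group $v_0$,
$$n\,w(\ell)\le p^{-\zeta|\ell|}\,q(\ell_{v_0})\prod_{v\ne v_0\text{ active}}\frac1{p\,q(\ell_v)}. \tag{A.10}$$

Sort the $k$ slots of $(j_1,\dots,j_k)$ into *parts* according to their groups. A nonzero coefficient requires a part in every active group, so $k\ge|\ell|$. The *type* of the tuple records this partition, which parts lie in which active groups, and each slot's position within its group. There are at most $(Ck)^k$ types. Within a type, each inactive part has at most $p$ choices of group.

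We have $|\hat F_{h\alpha}(\ell)|^2\le(Ck)^kp^{-k}$. A part with $a$ slots and $u$ distinct predictors thus contributes the factor $p^{-a}\rho^u\le\rho^a\mu/p$, where
$$\mu=m^{1-a}\ \text{ if }u=1,\qquad \mu=m^{2-a}/p\ \text{ if }u\ge2 .$$
In both cases $\mu\le m^{1-a}\le1$. One type therefore contributes to $nw(\ell)$ at most
$$(Ck)^k\,n\rho^kp^{-|\ell|}\prod_{\text{parts}}\mu. \tag{A.11}$$

For $K<k\le K'$, we have $n\le p^{\gamma k/4}$ and, for small $\delta$, $(Ck^2)^k\le p^{\gamma k/4}$. These degrees contribute at most $2p^{-\gamma|\ell|/2-|\ell|}$ in total. This is less than half the right side of (A.10), because $1/p\le q(\lambda)\le1$.

Now let $k\le K$. By independence of the groups, $\sqrt{\alpha!}\,\hat F_{h\alpha}(\ell)$ is the contraction of $T_{k,h}$ with one tensor for each part. That tensor is the corresponding Fourier coefficient of the tensor product of the part's rows.

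Call an inactive part with $u=1$ *plain*. Its tensor is the $a$th moment of one row. After scaling, the coordinates of this row in $U$ have the moments of independent standard normal variables, and its other coordinates are fixed. Apply Isserlis' formula and the identity
$$\sum_{i\in U}e_i\otimes e_i=I_d-\sum_{i\notin U}e_i\otimes e_i .$$
The tensor becomes a linear combination of permuted products of some number $r'\le a/2$ of copies of $I_d$ and of vectors $e_i$ with $i\notin U$.

Expand the tensors of all other parts in the coordinate basis. For an active part with label $\lambda$, a basis tensor can occur only if it contains every index $i$ with $\lambda_i\ne0$. Otherwise, averaging over $\tau_{vi}$ gives 0.

If $\hat F_{h\alpha}(\ell)\ne0$, some term of this expansion is a nonzero entry of $\mathrm{tr}^rT_{k,h}$, where $r=\sum r'$. Fix such a term. For each part, let $\mathcal Q$ be the product of the $q_i$ over its untraced slots. By (A.5), the following inequalities hold.

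1. A plain part has $\mu\le m^{-r'}\mathcal Q$, because $\mathcal Q=1$ and $r'\le a-1$.

2. Any other inactive part has $\mu\le\mathcal Q$. Bound two factors of $\mathcal Q$ below by $p^{-1/2}$ and the rest by $1/m$.

3. An active part with label $\lambda$ has $\mu\le\mathcal Q/q(\lambda)$. Some nonempty set of its slots has product at least $q(\lambda)$, and each remaining slot contributes at least $1/m$.

4. The part at $v_0$, with label $\lambda$, has $\mu\le q(\lambda)\mathcal Q/q_{i_0}^2$ for one of its indices $i_0\in U$. If $\lambda$ has just one nonzero coordinate $i_0$, then $q(\lambda)=q_{i_0}$ and the right side is at least $m^{1-a}$. Otherwise, choose nonzero coordinates $i_0\ne i_1$ with $q_{i_0}\le q_{i_1}$. The right side is then at least $q(\lambda)m^{2-a}\ge m^{1-a}$.

Multiply these inequalities, using the fourth at $v_0$, and apply (A.6) to the resulting signal. Then (A.11) is at most
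$$Cp^{-\zeta_0}\,q(\ell_{v_0})\prod_{v\ne v_0\text{ active}}\{p\,q(\ell_v)\}^{-1}.$$
There are boundedly many types with $k\le K$, and they have $|\ell|\le K$. This proves (A.10).

*Step 5: Summation.* Each cumulant in (A.9) has modulus at most $(t+1)^{t+1}$. By translation invariance of $\tau$, it vanishes unless $\ell_0+\dots+\ell_t=0$. By independence, it also vanishes unless the active sets of the labelings are nonempty and form a connected family.

At the price of a factor $t!$, order $\ell_1,\dots,\ell_t$ so that each shares an active group with an earlier labeling, counting $\ell_0$. Apply (A.10) to each labeling with such a shared group as $v_0$. Every occurrence of a group with label $\lambda$ then carries the factor $q(\lambda)$ or the factor $1/\{pq(\lambda)\}$. Both are at most $q(\lambda)\le1$, by (A.5).

Consider a group that occurs but is inactive in $\ell_0$. Its first occurrence, with label $\lambda$ say, carries $1/\{pq(\lambda)\}$. Its later labels sum to $-\lambda$, so their nonzero coordinates cover those of $\lambda$. The product of their $q$ values is therefore at most $q(\lambda)$. Hence each such group carries a total factor of at most $1/p$, which cancels the number of ways to choose it.

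Let $L=\sum_{s\ge1}|\ell_s|$, so that $t\le L\le DK'$. Up to renaming the groups that are inactive in $\ell_0$, there are at most $\{2(L+2)M^d\}^L$ configurations. The truncated sum in (A.8) is thus at most
$$\sum_{t=1}^D\sum_{L=t}^{DK'}g_0^{-t}(t+1)^{2t+2}\{C(L+2)p^{-\zeta}\}^L\le\sum_{t\ge1}\sum_{L\ge t}(CD^6p^{-\zeta})^L .$$
This tends to 0 when $\delta<\zeta/6$, which proves (A.7). ∎

### A.6 Proof of Proposition 1

(a) Choose $e_d$ annihilating all $T_{k,h}$ with $k<\kappa$, and let $\theta=(0,\dots,0,\epsilon)$. Every signal with $i_0=d$ has $k\ge\kappa$, and so costs at least $1+\kappa\gamma-\epsilon$. Letting $\epsilon\to0$ gives the lower bound.

Conversely, for any $(\mathbf e,\theta)$, let $i_0$ maximize $\theta_i$. Some signal with this $i_0$ has $r=0$ and $k\le\kappa$. It costs at most $1+\kappa\gamma+\max(\kappa-2,0)\bar\theta$.

(b) At $\theta=(1-\gamma)/2$, every signal of order $k$ costs $1+k\gamma+(k/2-1)(1-\gamma)$. This is smallest at $k=\kappa$, where it equals the stated value. For smaller $\theta$, the signal with $k=\kappa$ and $r=0$ costs no more than this value. For larger $\theta$, the same holds with $r=\lfloor(\kappa-1)/2\rfloor$.

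(c) By oddness, every nonzero entry of $\mathrm{tr}^rT_{k,h}$ in the standard basis contains all $d$ indices. Also $T_{d,h}(e_1,\dots,e_d)\ne0$. Hence $\kappa=d$, and $\theta=(\bar\theta,\dots,\bar\theta)$ attains the upper bound $1+d\gamma+(d-2)\bar\theta$ in (a).

(d) Take the standard basis, with $\theta_1=z=3/4-\gamma$ and all other $\theta_i=1/2$. Since $2z\ge1-\gamma$, signals from the first two slices cost at least $4+4\gamma-z$. Signals from the other two slices contain all six indices, and cost at least $5/2+6\gamma+z$. Both bounds equal $13/4+5\gamma$.

Conversely, take any $(\mathbf e,\theta)$. Let $z$ be the largest $\theta_i$ among basis vectors with nonzero first coordinate. If $z>0$, the threefold trace of the seventh moment gives a signal of cost $4+4\gamma-z$.

Written in the basis $\mathbf e$, the polynomial $u_1\cdots u_6$ has a monomial containing an index $i_0$ of maximal $\theta$. Each of its monomials also contains an index with $\theta_i\le z$. This gives a signal of cost at most $5/2+6\gamma+z$.

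If $z>0$, the smaller of these two bounds is at most their average, $13/4+5\gamma$. If $z=0$, the second bound is already below that value. ∎
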